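# The Price of Client Drift: Tight Round Complexity of Local Updates under the Pseudo-Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), local updates often save communication even when the workers' gradients disagree strongly. Wang, Wang, Chen and Ji (2024) attribute this to a pseudo-Lipschitz constant $L_h$ that can be far smaller than the global smoothness constant $L_g$. However, their non-convex bound never improves on mini-batch SGD, and it does not say how much gradient divergence $\zeta$ a small $L_h$ can offset. We answer this question for all methods in which the workers run uncorrected local SGD and the server is arbitrary. With $N$ workers, $I$ local steps, gradient variance $\sigma^2$ and initial gap $\mathcal F$, the optimal number of rounds for reaching a sufficiently small gradient norm $\epsilon$ is, up to constant factors,
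$$
\frac{L_h\mathcal F}{\epsilon^2}\left(\sqrt{\min\Big\{\frac{L_g}{L_h},\ \log\frac{\zeta}{\epsilon}\Big\}}+\sqrt{\frac{L_g}{L_hI}}+\frac{\sigma^2}{NI\epsilon^2}\right).
$$
Local updates therefore remain useful until $\zeta/\epsilon$ is exponential in $L_g/L_h$. The upper bound uses stateless workers and only the average of their uploads. The lower bound holds even when the local objectives differ by linear terms, a case that control variates solve in two rounds given exact gradients and enough local steps.

## 1 Introduction

FL trains one model on data held by $N\ge2$ workers by solving
$$
\min_{x\in\mathbb R^d}\ f(x):=\frac1N\sum_{i=1}^NF_i(x).
$$
In federated averaging (FedAvg; McMahan et al., 2017), each worker takes $I$ stochastic gradient steps on its own loss $F_i$, and the server combines the results. On heterogeneous data the local models drift apart at a speed measured by the gradient divergence $\zeta$. Wang et al. (2024) observed that their average may nevertheless follow centralized training, and they introduced the heterogeneity-driven pseudo-Lipschitz constant $L_h$ to measure this effect.

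**The existing bound shows no saving in rounds.** After $R$ rounds, their Corollary 4.4 bounds the squared gradient norm by
$$
\mathcal O\left(\sqrt{\frac{L_g\mathcal F\sigma^2}{NIR}}+\frac{L_g\mathcal F+L_h^2\zeta^2+(L_h^2+L_g^2/N)\sigma^2/I}{R}\right).
$$
This is the mini-batch SGD rate plus a drift penalty. For quadratics with $L_h=0$, in contrast, they prove that local updates help for every $\zeta$. It is natural to ask how much of that benefit survives when $L_h>0$.

**The deciding quantity is $L_h\log(\zeta/\epsilon)$.** To measure the value of the local updates themselves, we fix the workers' update rule and optimize over all server behavior. With exact gradients, local updates reduce the optimal number of rounds by an unbounded factor precisely when $L_h\log(\zeta/\epsilon)\ll L_g$.

**Contribution of this paper.**

1. We give a server algorithm whose round complexity depends on $\zeta$ only through the square root of a logarithm. Its noise term has $L_h$ in place of $L_g$ (Theorem 4.1).
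2. We prove that no server algorithm does better. In the regime of Theorem 4.3, the bounds match up to constants in every parameter, including the logarithm.
3. We show that a small $L_h$ also reduces the error of partial participation (Corollary 4.4).
4. We separate server-side from worker-side drift correction, and the pseudo-Lipschitz condition from closeness to a quadratic (Section 5).

## 2 Related Work

The closest work is Wang et al. (2024), whose assumptions we use. A related inequality appears in the work of Gruntkowska et al. (2024) on compression. Local SGD has also been analyzed for near-quadratic objectives (Sadchikov et al., 2024) and under Hessian similarity or weak convexity (Patel et al., 2024, 2026; Luo et al., 2025). Where these bounds allow heterogeneous workers, their drift terms are polynomial in the heterogeneity. The lower bounds of Glasgow et al. (2022) concern plain averaging, whereas ours allow any server.

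DANE (Shamir et al., 2014) and SCAFFOLD (Karimireddy et al., 2020; Tovmasyan et al., 2026) exploit Hessian similarity by changing the local update. On the server side, there are adaptive optimizers (Reddi et al., 2021) and extrapolation (Mangold et al., 2025). Our model extends the framework of Charles and Konečný (2021), without its proximal term. They, and M. Wang (2026), establish a trade-off between conditioning and bias for a fixed local rule. Here the server may change the starting point and learning rate in every round.

## 3 Preliminaries

Each $F_i$ is continuously differentiable. The given initial point $x_0$ satisfies $f(x_0)-f^*\le\mathcal F$, where $f^*=\inf f$ and $\mathcal F>0$. We use the four assumptions of Wang et al. (2024).

**Assumption 3.1 (Variance).** Each stochastic gradient $g_i(x)$ uses a fresh sample, has mean $\nabla F_i(x)$, and has variance at most $\sigma^2$.

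**Assumption 3.2 (Gradient Divergence).** $\|\nabla F_i(x)-\nabla f(x)\|\le\zeta$ for all $i,x$.

**Assumption 3.3 (Global Smoothness).** $\nabla f$ is $L_g$-Lipschitz.

**Assumption 3.4 (Pseudo-Lipschitz Condition).** For all $x_1,\dots,x_N$ with mean $\bar x$,
$$
\Big\|\frac1N\sum_i\nabla F_i(x_i)-\nabla f(\bar x)\Big\|^2\le\frac{L_h^2}N\sum_i\|x_i-\bar x\|^2 .
$$

We take $0<L_h\le L_g$ and write $\kappa=L_g/L_h$. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Server-side methods.** In each round the server chooses a starting point $x$, at most $I$ learning rates $\gamma_k\ge0$, and coefficients $c_k$. Worker $i$ computes
$$
x_i^0=x,\qquad x_i^{k+1}=x_i^k-\gamma_kg_i(x_i^k),
$$
and uploads $\sum_kc_kg_i(x_i^k)$. The server receives the average upload. Its choices and its output $\hat x$ may be any randomized functions of what it has seen.

This class contains mini-batch SGD, FedAvg with two-sided learning rates, server momentum and FedAdam. Let $R^\star(\epsilon)$ be the least number of rounds in which such a method guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on every problem satisfying the assumptions, in every dimension. The method may know the parameters.

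## 4 Main Results

Our algorithm uses two kinds of rounds.

- $\mathrm{Grad}(x)$ uses learning rate zero and returns the mean of $NI$ stochastic gradients at $x$. Its variance is at most $\sigma_*^2:=\sigma^2/(NI)$.
- $\mathrm{Probe}(w,r)$ broadcasts $w-Br/\lambda$, requests $I$ local steps with rate $\gamma$, and returns
$$
\frac1{BN}\sum_{i=1}^N\sum_{k=0}^{I-1}\pi_k(x_i^k-w),\qquad \pi_k=q^k-q^{k+1},\qquad q=\frac1{1+\gamma\lambda}.
$$

A probe approximately solves $\nabla f(w+h)-\nabla f(w)+\lambda h=-r$ for $h$. It amplifies a displacement by $B$ and then shrinks the answer, which divides the drift by $B$. Assumption 3.4 limits the resulting distortion of curvature to $\mathcal O(L_h\log B)$.

Let $\theta\le1/2$ be a small absolute constant, let $T\ge1/\theta$ be an integer, and put $\nu^2=\zeta^2+\sigma^2$. Let $B=2^\ell$ be the least power of two with $B^2\ge\theta^{-2}T^3(1+\nu^2/(L_h\mathcal F))$. Set
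$$
\Lambda=\min\{L_g,\ell L_h\},\quad
\lambda=\frac1{\theta^2}\max\Big\{\Lambda,\frac{L_g}I,\frac{T\sigma_*^2}{\mathcal F}\Big\},\quad
\gamma=\frac1{\theta\lambda I},\quad
\mu=\max\Big\{\sqrt{\frac{L_h}\lambda},\frac1T\Big\},
$$
and $\beta=1-\mu$.

**Algorithm 1 (Server momentum with amplified local updates).**

1. Start from $u=x_0$. Repeat $\lceil\log_2(2\kappa)\rceil$ times:
$$u\leftarrow u+\mathrm{Probe}\big(u,\ \mathrm{Grad}(u)+\lambda(u-x_0)\big).$$
2. Set $y_{-1}=y_0=u$ and $v_{-1}=0$. For $t=0,\dots,T-1$, with $\hat p_{-1}:=\hat p_0$, compute
$$
\begin{aligned}
&\hat p_t=\mathrm{Grad}(y_t),\qquad v_t=\beta v_{t-1}-\hat p_t/\lambda,\qquad w_t=2y_t-y_{t-1},\\
&r_t=2\hat p_t-\hat p_{t-1}+\lambda(y_t-y_{t-1}-\beta v_t),\qquad y_{t+1}=w_t+\mathrm{Probe}(w_t,r_t).
\end{aligned}
$$
3. Draw an integer $t\in[T/2,T]$ uniformly. Output $\hat x=\sum_{j=0}^t\alpha_{t,j}y_j$, where $\alpha_{t,j}=\mu\beta^{t-j}/(1-\beta^{t+1})$.

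**Theorem 4.1 (Upper Bound).** *Under Assumptions 3.1–3.4, Algorithm 1 uses $2T+\mathcal O(\log2\kappa)$ rounds and satisfies*
$$
\mathbb E\|\nabla f(\hat x)\|^2\le C\left(\frac{\sqrt{L_h\bar L}\,\mathcal F}{T}+\frac{\bar L\mathcal F}{T^2}+\sqrt{\frac{L_h\mathcal F\sigma_*^2}{T}}+\frac{\sigma_*^2}T\right),
$$
*where*
$$
\bar L=\frac{L_g}I+\min\Big\{L_g,\ L_h\log\Big(T+\frac{T\nu^2}{L_h\mathcal F}\Big)\Big\}.
$$
*The result remains true if Assumption 3.2 is weakened to*
$$
\|\nabla F_i(x)-\nabla f(x)\|\le\zeta+L_h\|x-x_0\|.\tag{1}
$$

Condition (1) admits quadratics with different Hessians $A_i$ and mean Hessian $A$, provided $\max_i\|A_i-A\|\le L_h$. Assumption 3.2 excludes them.

**Theorem 4.2 (Lower Bound).** *If $\zeta\ge C\epsilon$ and $L_h\mathcal F\ge C\epsilon^2$, then for all $N\ge2$ and $I\ge1$,*
$$
R^\star(\epsilon)\ge c\,\frac{L_h\mathcal F}{\epsilon^2}\,\Gamma,\qquad
\Gamma:=\sqrt{\min\Big\{\kappa,\log\frac\zeta\epsilon\Big\}}+\sqrt{\frac\kappa I}+\frac{\sigma^2}{NI\epsilon^2}.
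$$
*This holds even if every $F_i-f$ is linear, the server gives different instructions to different workers, and it sees every gradient they compute. The first two terms are obtained with exact gradients.*

**Theorem 4.3 (Round Complexity).** *Fix $\alpha\ge2$. Suppose that*
$$
\zeta\ge C\epsilon,\qquad L_h\mathcal F\ge C\epsilon^2\log(2\kappa),\qquad \frac{\sigma^2+L_h\mathcal F}{\epsilon^2}\le\Big(\frac\zeta\epsilon\Big)^{\alpha}.
$$
*Then $R^\star(\epsilon)=\Theta(L_h\mathcal F\,\Gamma/\epsilon^2)$, with constants depending only on $\alpha$.*

For any fixed $\zeta>0,\sigma,L_h,L_g,\mathcal F$, these conditions hold with $\alpha=3$ once $\epsilon$ is small. They do not involve $N$ or $I$, and increasing $\zeta$ preserves them.

**When local updates help.** Take exact gradients in this regime. With $I=1$ the complexity is $\Theta(\sqrt{L_gL_h}\,\mathcal F/\epsilon^2)$. It then falls as $1/\sqrt I$ until $I$ reaches order $\kappa/\log(\zeta/\epsilon)$, and further local steps gain only a constant factor. If $\zeta\ge\epsilon e^{\kappa}$, no choice of $I$ gains more than a constant. Thus the tolerance of arbitrary $\zeta$ at $L_h=0$ is lost for every $L_h>0$, but only at an exponential scale.

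**Analysis for partial participation.** For FedAvg, Wang et al. (2024, Corollary 4.6) obtain the sampling term $\sqrt{L_g\mathcal F\zeta^2/(MR)}$, which a small $L_h$ does not reduce. A different server does reduce it.

**Corollary 4.4.** *Under Assumptions 3.1–3.4, let each round use $M$ workers sampled uniformly with replacement, each copy drawing its own samples. Then the bound of Theorem 4.1 holds with $\sigma_*^2=\zeta^2/M+\sigma^2/(MI)$. In particular, the leading sampling term is $\sqrt{L_h\mathcal F\zeta^2/(MT)}$.*

## 5 Discussions

**Hessian similarity cannot replace $L_h$.** The workers in our hard instances have identical curvature, and yet uncorrected local updates require $\Omega(L_h\mathcal F/\epsilon^2)$ rounds. Corrected updates behave very differently.

**Proposition 5.1.** *If $\sigma=0$, every $F_i-f$ is linear, and $I\ge2L_g\mathcal F/\epsilon^2$, then workers that use control variates find an $\epsilon$-stationary point in two rounds.*

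**The condition is broader than closeness to a quadratic.** On near-quadratic objectives, the server removes drift with no dependence on $\zeta$ in the number of rounds.

**Proposition 5.2.** *Suppose in addition that $f$ is a quadratic plus a function with $L_h$-Lipschitz gradient. Then Algorithm 1 with $\Lambda=L_h$ satisfies Theorem 4.1 with $\bar L=L_g/I+L_h$.*

By Theorem 4.2, this conclusion fails on the full pseudo-Lipschitz class. There, curvature may change by order $L_h$ at every doubling of the length scale.

**Final local models suffice, at a logarithmic cost.** A probe asks for a weighted average of local iterates, which can be avoided.

**Proposition 5.3.** *Each probe can be replaced by $\mathcal O(\log2I)$ rounds in which the server receives only the average of the final local models. The error bound of Theorem 4.1 is unchanged up to a constant.*

**Limitations.** The upper bound is for Algorithm 1 and makes no claim about plain averaging. Its probes start far from the current model, so it needs the assumptions globally, whereas the experiments of Wang et al. (2024) estimate $L_h$ along training trajectories. We have not tested it empirically. The lower bound uses high dimension and does not cover local momentum or local proximal terms.

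## 6 Conclusion

We determined how many rounds uncorrected local updates require under the pseudo-Lipschitz condition. The constant $L_h$ governs both communication and the leading noise term. Gradient divergence costs a factor of $\sqrt{\min\{\kappa,\log(\zeta/\epsilon)\}}$, which no server can avoid.

## Appendix A: Proofs

### A.1 Technical Novelty

Several ingredients come from earlier work. Inequality (2) below defines the class of Zygmund (1945), for which the dyadic estimate (4) is classical. The outer iteration is an inertial proximal method (Alvarez and Attouch, 2001) that updates its momentum with a freshly evaluated gradient, as in Monteiro and Svaiter (2013). The analysis of momentum through Jensen and trapezoid inequalities follows Marumo and Takeda (2023). Chains of stiff links with a weak non-convex potential, and their random rotation, come from Carmon et al. (2020, 2021).

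The new ingredient in the upper bound is the amplified probe, with an analysis that needs only one probe per accelerated step. In the lower bound, a worker's own drift switches off the links of the chain. The switch is spread over exponentially separated scales, which keeps $L_h$ small. A penalty on non-monotone sequences prevents it from creating stationary points.

### A.2 Additional Lemmas

**Lemma A.1 (Second Differences).** *Assumption 3.4 implies, with $L=L_h$, that*
$$
\|\nabla f(x+h)+\nabla f(x-h)-2\nabla f(x)\|\le3L\|h\|\quad\text{for all }x,h.\tag{2}
$$

*Proof.* Put $m=\lfloor N/2\rfloor$ workers at $x+h$, another $m$ at $x-h$, and any remaining worker at $x$. Average the vector in Assumption 3.4 over the $N$ cyclic relabelings. This shows that $m/N$ times the left side of (2) is at most $L_h\sqrt{2m/N}\|h\|$. Finally, $\sqrt{2N/m}\le\sqrt6$. ∎

**Lemma A.2.** *Let $f\in C^1$ satisfy (2). For every finitely supported random vector $X$, all $x,h$, and $B=2^\ell$,*
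$$
\|\mathbb E\nabla f(X)-\nabla f(\mathbb EX)\|\le4L\big(\mathbb E\|X-\mathbb EX\|^2\big)^{1/2},\tag{3}
$$
$$
\Big\|\frac{\nabla f(x+Bh)-\nabla f(x)}B-\big(\nabla f(x+h)-\nabla f(x)\big)\Big\|\le2\ell L\|h\|,\tag{4}
$$
$$
\big|f(x+h)-f(x)-\tfrac12\langle\nabla f(x)+\nabla f(x+h),h\rangle\big|\le2L\|h\|^2.\tag{5}
$$

*Proof.* Let $X$ have variance $s^2$. Let $X_k$ be the mean of $2^k$ independent copies of $X$, and let $X_k'$ be an independent copy of $X_k$. Applying (2) at their midpoint gives
$$
\|\mathbb E\nabla f(X_k)-\mathbb E\nabla f(X_{k+1})\|\le\tfrac{3L}4\mathbb E\|X_k-X'_k\|\le\tfrac{3\sqrt2}4Ls\,2^{-k/2}.
$$
Sum over $k\ge0$ and use $\mathbb E\nabla f(X_k)\to\nabla f(\mathbb EX)$ to obtain (3).

By (2), consecutive terms of the sequence $2^{-j}(\nabla f(x+2^jh)-\nabla f(x))$ differ by at most $\frac32L\|h\|$. This gives (4).

For (5), let $m=x+h/2$. Then
$$
f(x+h)-f(x)=\int_0^{1/2}\langle\nabla f(m+th)+\nabla f(m-th),h\rangle\,dt .
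$$
By (2), this integral and the trapezoid term differ from $\langle\nabla f(m),h\rangle$ by at most $\frac38L\|h\|^2$ and $\frac34L\|h\|^2$, respectively. ∎

### A.3 Proof of Theorem 4.1

We assume only (1) in place of Assumption 3.2. Divide the objectives by $\lambda$ and multiply $\gamma$ by $\lambda$. The iterates do not change, so we may take $\lambda=1$. Then
$$
L_h\le\Lambda\le\theta^2,\quad\gamma L_g\le\theta,\quad\gamma I=\theta^{-1},\quad q^I\le\theta,\quad L_h\le\mu^2,\quad T^{-1}\le\mu\le\theta,\quad T\sigma_*^2\le\mathcal F.
$$
Until $\theta$ is fixed in Step 4, the constants $C$ do not depend on it. Define
$$
\Psi(x)=\mathcal F+f(x)-f^*+\|x-x_0\|^2+\|\nabla f(x)\|^2.
$$

**Lemma A.3 (Probe).** *Fix $w,r$ and let $\Phi(h)=\nabla f(w+h)-\nabla f(w)$. For every $h$,*
$$
\langle\Phi(h),h\rangle\ge-C\theta\big(\|h\|^2+\Psi(w)/T^3\big).\tag{6}
$$
*The output $\bar h=\mathrm{Probe}(w,r)$ satisfies*
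$$
\mathbb E\|\Phi(\bar h)+\bar h+r\|^2\le C\theta^2\big(\|r\|^2+\Psi(w)/T^3\big).\tag{7}
$$

*Proof.* Put
$$
\phi(h)=\frac{f(w+Bh)-f^*}{B^2},\qquad G=\nabla\phi,\qquad\omega^2=\frac{\nu^2+\Psi(w)}{B^2}\le\frac{2\theta^2\Psi(w)}{T^3}.
$$
The function $\phi$ is nonnegative and $L_g$-smooth, so $\|G\|^2\le2L_g\phi$. Also $\phi(0)\le\omega^2$ and $\|G(0)\|\le\omega$. The left side of (4) is at most $2L_g\|h\|$ as well. Hence (4), and (5) on the segment from $w$ to $w+Bh$, give
$$
\|\Phi(h)-G(h)\|\le2\Lambda\|h\|+\omega,\qquad
\langle G(h),h\rangle\ge2\phi(h)-2\omega^2-\omega\|h\|-4L_h\|h\|^2.\tag{8}
$$
Together these imply (6).

Fix a worker and let $h^k=(x_i^k-w)/B$ and $D_k^2=\mathbb E\|h^k\|^2$. By Assumption 3.1 and (1),
$$
h^0=-r,\qquad h^{k+1}=h^k-\gamma\big(G(h^k)+\xi^k\big),\qquad\mathbb E\|\xi^k\|^2\le3\omega^2+3L_h^2D_k^2 .
$$
Expand $\|h^{k+1}\|^2$ and apply the second inequality in (8). Using $2\gamma^2\|G\|^2\le2\gamma\phi$, $\gamma\le1/\theta$ and $\omega D_k\le\theta D_k^2+\omega^2/\theta$, we obtain
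$$
D_{k+1}^2+2\gamma\,\mathbb E\phi(h^k)\le(1+C\gamma\theta)D_k^2+C\gamma\omega^2/\theta.
$$
Let $\varrho^2=\|r\|^2+\omega^2/\theta^2$. Since $\gamma\theta I=1$,
$$
\max_{k\le I}D_k^2+\gamma\sum_{k<I}\mathbb E\phi(h^k)\le C\varrho^2,\qquad\mathbb E\|\xi^k\|^2\le C\theta^2\varrho^2.\tag{9}
$$
Because $\pi_k=\gamma q^{k+1}$, telescoping $q^kh^k$ yields
$$
\sum_{k<I}\pi_k\big(h^k+G(h^k)\big)+r=-q^Ih^I-\sum_{k<I}\pi_k\xi^k.\tag{10}
$$
By (9), the right side has second moment at most $C\theta^2\varrho^2$.

Now let $a_l\ge0$ be any weights with sum at most one, and let $h_l$ be any points. Apply (3), placing the missing mass at $h=0$, and then (8). This gives
$$
\Big\|\Phi\Big(\sum_la_lh_l\Big)-\sum_la_lG(h_l)\Big\|\le6\Lambda\Big(\sum_la_l\|h_l\|^2\Big)^{1/2}+\omega.\tag{11}
$$
Use (11) with weights $\pi_k/N$ on all workers' iterates, and average (10) over the workers. The left side of (7) is then at most $C\theta^2\varrho^2$, as required. ∎

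**Step 1: initialization.** For any $u$, put $h=x_0-u$ and $e(u)=\nabla f(u)-h$. By (5) and (6),
$$
\mathcal F\ge f(u)-f^*+\langle\nabla f(u),h\rangle-C\theta\Psi(u)\ge f(u)-f^*+\tfrac12\|h\|^2-\tfrac12\|e(u)\|^2-C\theta\Psi(u).
$$
Since $\nabla f(u)=e(u)+h$, small $\theta$ gives $\Psi(u)\le C(\mathcal F+\|e(u)\|^2)$.

In an update $u\mapsto u^+$ of line 1, the vector in (7) is $e(u^+)$ plus the noise of $\mathrm{Grad}(u)$. Therefore $\mathbb E\|e(u^+)\|^2\le\frac12\mathbb E\|e(u)\|^2+C\mathcal F$ for small $\theta$. Initially $\|e(x_0)\|^2\le2L_g\mathcal F\le2\kappa\mathcal F$. It follows that
$$
\mathbb E\Psi(y_0)\le C\mathcal F.\tag{12}
$$

**Step 2: the errors of the implicit step.** For the analysis, define $\hat p_T$ and $v_T$ by the same rules as in line 2. Write
$$
p_t=\nabla f(y_t),\quad n_t=\hat p_t-p_t,\quad s_t=y_t-y_{t-1},\quad\tilde v_t=\beta v_{t-1}-p_t=v_t+n_t,
$$
$$
e_t=s_t-\tilde v_t,\qquad z_t=\nabla f(w_t)-2p_t+p_{t-1}.
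$$
For a sequence $a$, let $[a]=\sum_t\mathbb E\|a_t\|^2$, summed over those $0\le t\le T$ for which it is defined. Set
$$
Q=\max_{0\le t\le T}\mathbb E(f(y_t)-f^*)+[p]+\mu[v],\qquad X=\mathcal F+Q+[e].
$$
These are finite by (9) and induction, since $\Psi$ grows at most quadratically. We have $[n]\le2\mathcal F$ and $[s]\le CX/\mu$. By (2), $\|z_t\|\le3\mu^2\|s_t\|$, so $[z]\le C\mu^3X$. The identity
$$
r_t=2\hat p_t-\hat p_{t-1}+\mu v_t+n_t+e_t
$$
gives $[r]\le CX$.

We next bound $\Psi(w_t)$. The definition of $z_t$ gives $\mathbb E\|\nabla f(w_t)\|^2\le CX$. Inequality (5) between $y_t$ and $w_t$ gives $\mathbb E(f(w_t)-f^*)\le CTX$. Cauchy–Schwarz and (12) give $\mathbb E\|w_t-x_0\|^2\le C\mathcal F+CT[s]\le CT^2X$. Thus
$$
T^{-3}\sum_{t<T}\mathbb E\Psi(w_t)\le CX.\tag{13}
$$

At iteration $t$, the vector in (7) equals $e_{t+1}-z_t+2n_t-n_{t-1}$. Also $e_0=p_0$. Summing (7) gives $[e]\le C\mathcal F+C\theta^2X$. For small $\theta$ we conclude that
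$$
[e]\le C(\mathcal F+\theta^2Q),\qquad X\le C(\mathcal F+Q).
$$

Call a sequence $a$ *small* if $[a]\le C(\mathcal F+\theta Q)$ and *bounded* if $[a]\le C(\mathcal F+Q)$. Then $e,z,n,\mu v$ are small, and $p$ is bounded. If $a$ is small and $a'$ is bounded, then
$$
\sum_t\mathbb E\|a_t\|\|a'_t\|\le\theta^{-1/2}[a]+\theta^{1/2}[a']\le C\mathcal E,\qquad\mathcal E:=\theta^{-1/2}\mathcal F+\theta^{1/2}Q.\tag{14}
$$

**Step 3: consecutive gradients do not alternate.** We have
$$
y_{t+1}-w_t=-p_{t+1}+o_t,\qquad o_t=e_{t+1}-e_t-n_t-\mu v_t,
$$
and $o$ is small. Apply (6) at $w_t$ with this displacement. The corresponding gradient difference is $p_{t+1}-2p_t+p_{t-1}-z_t$. By (13) and (14), for every $m\le T$,
$$
\sum_{t=0}^{m-1}\mathbb E\langle p_{t+1}-2p_t+p_{t-1},p_{t+1}\rangle\le C\mathcal E.
$$
Moreover, $\|p_{t+1}\|^2+\langle p_{t-1},p_{t+1}\rangle\ge\frac12(\|p_{t+1}\|^2-\|p_{t-1}\|^2)$, and the right side sums to at least $-\|p_0\|^2$. Hence
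$$
-\sum_{t=0}^{m-1}\mathbb E\langle p_t,p_{t+1}\rangle\le C\mathcal E.\tag{15}
$$

**Step 4: energy.** Let $a_t=\mathbb E\langle p_t,\tilde v_t\rangle$. The noise $n_t$ has conditional mean zero, so $a_t=\mathbb E\langle p_t,v_t\rangle$ and $\mathbb E\|v_t\|^2\le\mathbb E\|\tilde v_t\|^2+\sigma_*^2$. Squaring $\beta v_{t-1}=\tilde v_t+p_t$ and summing gives
$$
2\sum_{t=0}^ma_t\le2\mathcal F-\sum_{t=0}^m\mathbb E\big(\mu\|v_t\|^2+\|p_t\|^2\big).\tag{16}
$$
By (5),
$$
2\mathbb E\big(f(y_{t+1})-f(y_t)\big)\le a_{t+1}+\beta a_t-\mathbb E\langle p_t,p_{t+1}\rangle+\mathbb E\langle p_t+p_{t+1},e_{t+1}\rangle+4\mu^2\mathbb E\|s_{t+1}\|^2.
$$
Sum over $t<m$. Use (12), (14)–(16), $-a_0=\mathbb E\|p_0\|^2$ and $\mu^2[s]\le C\theta X$. This yields
$$
2\mathbb E(f(y_m)-f^*)+\tfrac12\sum_{t=0}^m\mathbb E\big(\mu\|v_t\|^2+\|p_t\|^2\big)\le C\mathcal E
$$
for every $m\le T$. Thus $Q\le C\theta^{-1/2}\mathcal F+C\theta^{1/2}Q$. We now fix $\theta$ small enough, and obtain $Q\le C\mathcal F$ and $[v]+[s]\le C\mathcal F/\mu$.

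**Step 5: the output.** For $t\ge T/2$ we have $1-\beta^{t+1}\ge1/3$. Therefore
$$
\Big\|\sum_j\alpha_{t,j}\hat p_j\Big\|\le3\mu\|v_t\|,\qquad\mathbb E\Big\|\sum_j\alpha_{t,j}n_j\Big\|^2\le3\mu\sigma_*^2.
$$
Using $\|y_t-y_{t-l}\|^2\le l\sum_{t-l<j\le t}\|s_j\|^2$, we also get
$$
\sum_{T/2\le t\le T}\sum_j\alpha_{t,j}\mathbb E\|y_j-y_t\|^2\le3\mu[s]\sum_{l\ge1}l^2\beta^l\le6\mu^{-2}[s].
$$
Apply (3) with the weights $\alpha_{t,j}$ and average over $t$:
$$
\mathbb E\|\nabla f(\hat x)\|^2\le\frac CT\big(\mu^2[v]+L_h^2\mu^{-2}[s]\big)+C\mu\sigma_*^2\le\frac{C\mu\mathcal F}T.
$$
In the original units this is $C\mu\lambda\mathcal F/T$. The theorem follows from $\mu\lambda\le\sqrt{L_h\lambda}+\lambda/T$ and $\lambda\le C(\bar L+T\sigma_*^2/\mathcal F)$. ∎

### A.4 Proof of Theorem 4.2

The notation of this subsection is independent of A.3.

**Construction.** Fix integers $n>K\ge1$. Set
$$
c_0=\frac1{2000},\quad\epsilon_0=c_0\sqrt K,\quad\rho=\frac{e^{-K^2}}{6K},\quad\eta=\frac{c_0\rho}{\sqrt n},\quad W=2Ke^{K^2}.
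$$
Define four scalar functions, with $\varphi(0)=\psi(0)=0$ and $a(0)=K^2$:
$$
\begin{aligned}
\varphi'(s)&=s\min\{1,K^{-2}\log_+(|s|/\rho)\},& a(s)&=\min\{K^2,\log_+(W/s)\},\\
\psi'(s)&=\max\{-W,\min\{s,W\}\},& b(s)&=\big(\min\{s-\tfrac16,\tfrac56-s\}\big)_+ .
\end{aligned}
$$
The function $\varphi$ is convex and vanishes on $[-\rho,\rho]$. We have $|\varphi'(s)|\le|s|$, with $\varphi'(s)=s$ for $|s|\ge1/(6K)$. The multiplier $a$ equals $K^2$ on $[0,2K]$ and vanishes on $[W,\infty)$.

Let $\mathcal M=\{y\in\mathbb R^n:1\ge y_1\ge\dots\ge y_n\ge0\}$ and $\mathcal C=\mathcal M+[-\eta,\eta]^n$. With $y_0:=1$ and $z\in\mathbb R$, put
$$
P(y)=\sum_{j=1}^n\varphi(y_{j-1}-y_j),\qquad H(y,z)=\int_0^{P(y)+z^2/2}a(\sqrt{2s})\,ds,
$$
$$
V(y)=\operatorname{dist}(y,\mathcal C)^2-\sum_{j=1}^n\int_0^{y_j}b(s)\,ds.
$$

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,2]$ and zero on $[3,\infty)$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_n\in\mathbb R^d$, write $y=U^\top x$ and define
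$$
f_U(x,z)=\chi(\|x\|/D)\big(H(y,z)+V(y)\big)+C_1(\|x\|-D)_+^2+\psi(z).
$$
Here $C_1$ is a large absolute constant, and $D$ is sufficiently large in terms of $K$ and $n$. The initial point is $x=\sum_{j\le K}(1-j/K)u_j$, $z=0$. The value there is at most $K/2$, and $f_U\ge-n$. The initial gap is therefore at most $2n$.

**Lemma A.4 (Regularity).** *The gradient of $f_U$ is $CK^2$-Lipschitz and satisfies (2) with $L=C$.*

*Proof.* Let $M\ge0$ be a 3-Lipschitz function, and let $X$ be a vector field with $\|X\|\le3M$. Let a multiplier $m$ satisfy $|m(s)-m(t)|\le|\log(s/t)|$ for $s,t>0$. If $M(v)\le M(v')$, then
$$
|m(M(v))-m(M(v'))|\,\|X(v)\|\le3M(v)\log\frac{M(v')}{M(v)}\le9\|v-v'\|,
$$
where the middle expression is zero if $M(v)=0$. In a first or second difference of $m(M)X$ with increment $h$, we may thus freeze the multiplier at the point with the largest $M$. The cost is at most $C\|h\|$.

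First take $X(s)=s$ and $M(s)=|s|$. The second differences of $K^2\varphi'$ are then at most $C|h|$. Direct differentiation shows that $\varphi'$ is 2-Lipschitz. The difference operator on $\mathbb R^n$ has norm at most two. Hence $S=P+z^2/2$ has an 8-Lipschitz gradient whose second differences are at most $CK^{-2}\|h\|$.

Since $S\ge0$, we have $\|\nabla S\|^2\le16S$. So the freezing argument also applies to $X=\nabla S$, $M=\sqrt{2S}$ and $m=a$. This proves both claims for $H$. It also shows that $\|\nabla H\|\le3K^2W$, and clearly $0\le H\le K^2W^2$.

The first two derivatives of $\chi(\|x\|/D)$ are $\mathcal O(D^{-1})$ and $\mathcal O(D^{-2})$. For large $D$, both claims therefore persist for $\chi H$. The gradient of $V$ is 3-Lipschitz, with $V(0)=0$ and $\nabla V(0)=0$. On $\|x\|\le3D$ we get $|V|\le CD^2$ and $\|\nabla V\|\le CD$, so $\chi V$ has a $C$-Lipschitz gradient. The last two terms of $f_U$ also have $C$-Lipschitz gradients. ∎

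**Lemma A.5 (Large Gradient).** *If $\|x\|\ge2D$ or $|y_n|\le\eta$, then $\|\nabla f_U(x,z)\|>\epsilon_0$.*

*Proof.* The first term of $f_U$ has gradient norm at most $CD$, with $C$ independent of $C_1$. For large $C_1$, the radial term settles the case $\|x\|\ge2D$.

Suppose that $\|x\|<2D$, $|y_n|\le\eta$ and $\|\nabla f_U\|\le\epsilon_0$. Abbreviate $a=a(\sqrt{2P(y)+z^2})$. Since $\partial_zf_U=az+\psi'(z)$, we have $|z|\le\epsilon_0$. Next,
$$
\nabla_xf_U=Ur+tx,\qquad r=a\nabla P(y)+\nabla V(y),
$$
where $t\ge0$, and $t>0$ only if $\|x\|>D$. Convexity gives $\langle\nabla P(y),y\rangle\ge-P(0)\ge-1$. Together with $0\in\mathcal C$ and $sb(s)\le1$, this gives $\langle r,y\rangle\ge-(K^2+n)$. Hence $\|\nabla_xf_U\|^2\ge\|r\|^2-(K^2+n)^2/D^2$, and $\|r\|\le2\epsilon_0$ for large $D$.

*The point $y$ is close to $\mathcal M$.* Let $m$ be the projection of $y$ onto $\mathcal M$. Put $w=y-m$ and $w'=y-\Pi_{\mathcal C}y$. With $b$ applied coordinatewise, $r=a\nabla P(y)-b(y)+2w'$. We pair each term with $w$.

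- The maps $s\mapsto s\pm b(s)$ are nondecreasing and fix $0$ and $1$, so $m\pm b(m)\in\mathcal M$. Thus $\langle b(m),w\rangle=0$ and $\langle b(y),w\rangle\le\|w\|^2$.
- Since $0\le\varphi'(s)\le s$ for $s\ge0$, the point $m-\frac12\nabla P(m)$ lies in $\mathcal M$. Indeed, each coordinate moves toward a neighbor by at most half their gap, and the last coordinate does not decrease. Thus $\langle\nabla P(m),w\rangle\ge0$, and convexity gives $\langle\nabla P(y),w\rangle\ge0$.
- Since $m\in\mathcal C$, we have $\langle w',w\rangle\ge\|w'\|^2$. Also $\|w'\|\le\|w\|\le\|w'\|+\epsilon_0$, because $\eta\sqrt n\le\epsilon_0$.

It follows that $2\epsilon_0\|w\|\ge2(\|w\|-\epsilon_0)_+^2-\|w\|^2$, so $\|w\|\le6\epsilon_0$. The consecutive differences of $m$ have Euclidean norm at most one. Hence
$$
\sqrt{2P(y)+z^2}\le1+2\|w\|+|z|\le2K,
$$
and therefore $a=K^2$.

*The sequence $y$ must overshoot zero.* Extend it by $y_j=y_n$ for $j>n$, and put $q_j=K^2\varphi'(y_{j-1}-y_j)$. For all $j\ge1$,
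$$
q_{j+1}-q_j=b(y_j)+\tilde r_j,
$$
where $\tilde r=r-2w'$ is extended by zeros and $\|\tilde r\|\le14\epsilon_0$. The sum of $|\tilde r_j|$ over any $25K$ indices is at most $70c_0K\le K/24$.

Let $j_0\ge0$ be the last index with $y_j\ge2/3$, and let $j_1$ be the first later index with $y_j\le1/3$. If $j_1-j_0\le2K$, some step between them drops by at least $1/(6K)$. Otherwise $q_{j_0+1}\ge0$ and $b(y_j)\ge1/6$ for $j_0<j\le j_0+2K$, so $q_{j_0+2K+1}\ge K/3-K/24$. In both cases some $j_*>j_0$ has $q_{j_*}\ge K/6$.

Since $b\ge0$, we get $q_j\ge K/8$ for $j_*\le j\le j_*+17K$. These indices are all at most $n$, and each has $y_{j-1}-y_j\ge1/(8K)$. As $y_{j_*}<1$, the last $K$ of them have $y_j\le-1$. Then $\|w\|\ge\sqrt K>6\epsilon_0$, a contradiction. ∎

**Local objectives and truncation.** Set $F_i=f_U-\zeta_iz$, where $\sum_i\zeta_i=0$ and $\zeta_0/2\le|\zeta_i|\le\zeta_0$. For example, give $\lfloor N/2\rfloor$ workers the value $\zeta_0$ and the others a common negative value. Choose $\zeta_0=C_2K^2W^2/\rho\le e^{CK^2}$, with $C_2$ a large absolute constant.

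Let $f^{[j]}$ be the same construction with only the first $j$ chain coordinates and the same $\eta,D$. It depends on $U$ only through $u_1,\dots,u_j$. We have $\nabla f^{[j]}=\nabla f_U$ when $\|x\|\ge3D$, and also when
$$
|y_l|<\eta\ \text{ for all }l>j,\qquad\text{and}\qquad\big(|y_j|<\rho/2\ \text{ or }\ |z|>W\big).\tag{17}
$$
Indeed, under the first condition the two versions of $V$ agree, because a monotone sequence can be extended by zeros. Under (17), either the omitted links vanish or both versions of $H$ equal the same constant. The set (17) is open, so the gradients agree on it.

**Lemma A.6 (One Coordinate per Round).** *Run gradient descent on $f^{[j]}-\zeta_iz$ with any nonnegative rates. Let $e$ be the unit vector along the component of its starting point $x$ orthogonal to $u_1,\dots,u_{j-1}$, or zero if that component vanishes. Suppose that $|\langle e,u_l\rangle|\le\delta:=\eta/(5D)$ for all $l\ge j$. Then $\nabla f^{[j]}=\nabla f_U$ at every iterate.*

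*Proof.* The $x$-gradient has the form $\chi\sum_{l\le j}r_lu_l+tx$, where $r=\nabla_y(H+V)$ and $|t|\le C$. We can thus write
$$
x^k\in\alpha_ke+\beta_ku_j+\operatorname{span}(u_1,\dots,u_{j-1}),\qquad\beta_0=0,\qquad\beta_{k+1}=\beta_k-\gamma_k(t\beta_k+\chi r_j).
$$
If $e=0$, take $\alpha_k=0$. Whenever $\|x^k\|<3D$, we have $|\alpha_k|\le3D/\sqrt{1-\delta^2}\le4D$. At such iterates,
$$
|y_l|<\eta\ \ (l>j),\qquad|y_j-\beta_k|<\eta.
$$
By (17), it remains to show that $|\beta_k|\le\rho/4$ whenever $|z^k|\le W$.

Everywhere, $|\partial_zf^{[j]}|\le2K^2W\le\zeta_0/4$. So $z^k$ moves in one direction, by at least $\gamma_k\zeta_0/4$ at step $k$. The indices with $|z^k|\le W$, if there are any, form an interval $[k_1,k_2]$, and
$$
\sum_{k_1\le k<k_2}\gamma_k\le8W/\zeta_0.
$$

The truncated $V$ does not depend on $y_j$ while $|y_j|<\eta$. Before $k_1$ we also have $\nabla H=0$. Induction therefore gives $\beta_{k_1}=0$.

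For $k_1\le k<k_2$, suppose that $|\beta_k|\le\rho/4$. Since $|\partial_jV|\le3|y_j|$ and $\|\nabla H\|\le3K^2W$, we get $|\beta_{k+1}-\beta_k|\le CK^2W\gamma_k$. These increments sum to at most $CK^2W^2/\zeta_0\le\rho/4$ for large $C_2$. This closes the induction through $k_2$. ∎

**The first term of $\Gamma$.** Fix $u_1,\dots,u_K$, and draw the remaining orthonormal columns uniformly in their orthogonal complement. Suppose that $R<n-K$. Consider a simulated execution in which round $j-K$ uses $f^{[j]}-\zeta_iz$.

The starting points of that round depend only on the server's seed and $u_1,\dots,u_{j-1}$. Each inner product in Lemma A.6 therefore has second moment at most $1/(d-n)$. The output depends only on the seed and $u_1,\dots,u_{n-1}$, so the same bound holds for its direction $e$, taken with $j=n$. There are at most $(NR+1)n$ such inner products. For large $d$, they are all at most $\delta$ in absolute value with probability at least $1/2$.

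On this event, Lemma A.6 shows inductively that the simulated and true executions coincide. The output has $\|x\|\ge2D$ or $|y_n|\le\eta$. By Lemma A.5, some fixed $U$ has
$$
\mathbb E\|\nabla f_U(\hat x)\|^2\ge\epsilon_0^2/2.
$$

We now rescale. Replace $F_i(\cdot)$ by $\tau s^2F_i(\cdot/s)$, where $\tau=L_h/C_3$ and $\tau s\epsilon_0=2\epsilon$. The linear terms cancel in Assumption 3.4. By Lemma A.4 and (3), a large absolute constant $C_3$ gives

- pseudo-Lipschitz constant at most $L_h$;
- smoothness constant at most $K^2L_h$;
- gradient divergence at most $\epsilon e^{C_4K^2}$;
- initial gap at most $C_5\epsilon^2n/(KL_h)$.

Choose
$$
K=\Big\lfloor\sqrt{\min\{\kappa,\ C_4^{-1}\log(\zeta/\epsilon)\}}\Big\rfloor,\qquad n=K\Big\lfloor\frac{L_h\mathcal F}{C_5\epsilon^2}\Big\rfloor.
$$
The hypotheses ensure $K\ge1$ and $n\ge2K$, and all the assumptions hold. If $R<n-K$, the expected squared gradient is at least $2\epsilon^2$. Hence $R^\star\ge n/2$, for every $I$.

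**The second term.** Take $\zeta_i=0$ and $K=\lfloor\sqrt\kappa\rfloor$, with the same formula for $n$. An execution consists of at most $IR$ successive batches of $N$ gradient queries. Answer batch $j-K$ with $f^{[j]}$.

The queries of that batch depend only on the seed and $u_1,\dots,u_{j-1}$. For large $d$, with probability at least $1/2$, every such query has $\|x\|\ge3D$ or $|y_l|<\eta$ for all $l\ge j$, and the output satisfies the hypothesis of Lemma A.5. By (17), the simulated and true executions then agree. The preceding argument gives $IR^\star\ge n/2\ge c\sqrt\kappa\,L_h\mathcal F/\epsilon^2$.

**The third term.** Arjevani et al. (2023) prove the following. If $\epsilon^2\le cL\mathcal F$, then any randomized algorithm that guarantees $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$, for all $L$-smooth functions with gap at most $\mathcal F$ and all unbiased gradient oracles of variance at most $\sigma^2$, needs $\Omega(L\mathcal F\sigma^2/\epsilon^4)$ queries in sufficiently high dimension.

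Apply this with $L=L_h$ and $F_i=f$. Such problems satisfy Assumptions 3.1–3.4, the last by Jensen's inequality. Since $R$ rounds use at most $NIR$ queries, the third term follows. The largest of the three bounds is at least a third of their sum. ∎

**Remark.** The local objectives used for the first term are unbounded below in $z$, which lets the proof cover all learning rates. With $\psi(z)=z^2/2$ they are bounded below, and the proof still applies to rates at most $C_3/L_h$, a range that includes $2/L_g$ when $C_3\ge2$. Indeed, after a worker has crossed $[-W,W]$, each new $z$ is a convex combination of the old $z$ and $\zeta_i$, so the worker cannot return.

### A.5 Proof of Theorem 4.3

The lower bound is Theorem 4.2. For the upper bound, put $m=L_h\mathcal F/\epsilon^2\ge1$ and $T=\lceil Am\Gamma\rceil$, where $A$ is large and $\Gamma\ge1$. The hypotheses give
$$
\log\Big(T+\frac{T\nu^2}{L_h\mathcal F}\Big)\le\log(4A\Gamma)+\alpha\log\frac\zeta\epsilon.
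$$
Thus $\bar L/L_h\le A'\Gamma^2$ with $A'=\alpha+2+\log(4A)$. The bound of Theorem 4.1 is at most
$$
C\epsilon^2\Big(\frac{\sqrt{A'}}A+\frac{A'}{A^2}+\frac1{\sqrt A}+\frac1A\Big).
$$
This is at most $\epsilon^2$ when $A$ is large in terms of $\alpha$. Initialization takes $\mathcal O(\log2\kappa)=\mathcal O(m)$ rounds. ∎

### A.6 Proof of Corollary 4.4

Estimates (9) and (10) hold for each worker separately. Lemma A.3 therefore holds conditionally on any sampled multiset of workers. The rest of A.3 uses only that $\mathrm{Grad}$ is conditionally unbiased with variance at most $\sigma_*^2$. Under sampling, its variance is at most $\zeta^2/M+\sigma^2/(MI)$. ∎

### A.7 Proofs of Propositions 5.1–5.3

*Proposition 5.1.* One round gives each worker the constant vector $\nabla f-\nabla F_i$. It can then run gradient descent on $f$ with rate $1/L_g$. Among its first $I$ iterates, one has squared gradient norm at most $2L_g\mathcal F/I\le\epsilon^2$. The worker uploads that iterate. ∎

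*Proposition 5.2.* The quadratic part cancels from the left side of (4), which is then at most $2L_h\|h\|$ for every $B$. So (8) holds with $\Lambda=L_h$, and A.3 applies unchanged. ∎

*Proposition 5.3.* We use the notation of Lemma A.3. It suffices to recover (7). Partition $\{0,\dots,I-1\}$ into the $\mathcal O(\log2I)$ nonempty blocks $\mathcal B_l=\{k:2^l\le k+1<2^{l+1}\}$. Put $\Pi_l=\sum_{k\in\mathcal B_l}\pi_k$. For $k\in\mathcal B_l$ we have $\Pi_l\pi_k\le(k+1)\gamma^2$.

For each block, run $m=\lceil\theta^{-4}\rceil$ independent rounds from the probe's starting point. In each, choose the number of steps to be $k\in\mathcal B_l$ with probability $\pi_k/\Pi_l$. Give each rescaled final model $h=(x_i^k-w)/B$ the weight $\Pi_l/(mN)$. Let $\bar h$ be the weighted sum of these vectors, and let $Y$ be the same weighted sum of $h+G(h)$.

By (9) and (11), $\mathbb E\|\Phi(\bar h)+\bar h-Y\|^2\le C\theta^2\varrho^2$. By (10), $\|\mathbb EY+r\|\le C\theta\varrho$. Independence of the rounds gives
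$$
\mathbb E\|Y-\mathbb EY\|^2\le\frac1{mN}\sum_i\sum_{k<I}(k+1)\gamma^2\,\mathbb E\|h_i^k+G(h_i^k)\|^2.
$$

Since $\gamma L_g\le1$, each worker satisfies $\phi(h^{k+1})\le\phi(h^k)-\frac\gamma2\|G(h^k)\|^2+\frac\gamma2\|\xi^k\|^2$. Multiply by $2\gamma(k+1)$, sum, and use (9):
$$
\sum_{k<I}(k+1)\gamma^2\,\mathbb E\|G(h^k)\|^2\le2\gamma\sum_{k<I}\mathbb E\phi(h^k)+\theta^{-2}\max_k\mathbb E\|\xi^k\|^2\le C\varrho^2.
$$
Also $\sum_{k<I}(k+1)\gamma^2D_k^2\le C\varrho^2/\theta^2$. The variance of $Y$ is therefore at most $C\theta^2\varrho^2$, and (7) follows. ∎
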